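# The Exact Price of Zero in Binary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $N$ weights in $\{\pm1\}$ can be programmed with $N$ bits in two ways: one can choose the signs, or draw them at random and choose which weights to prune. Sreenivasan et al. (2021) asked whether pruning is the more expressive method. We determine what it costs to simulate each method by the other. A pruned network of depth $l$ and width $n$ is reproduced by a fully connected binary network with one more layer and twice the width, and we prove that both costs are optimal. At depth $l$, nearly exponential width may fail to beat random guessing. At width $(2-\eta)n$, so may every depth up to $2l-2$, even with gains and biases at every neuron. In the opposite direction, the price is one layer and a factor $\Theta(\log n)$ in width. Hence, unless the depth is nearly doubled, strong lottery tickets need logarithmic overparameterization even for one-bit targets and 51% accuracy.

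## 1 Introduction

Binary networks are usually obtained by training the signs of a fixed architecture (Courbariaux et al., 2015; Rastegari et al., 2016). Ramanujan et al. (2020) found accurate models by a different route, keeping random signs and training only a mask. The resulting networks have a third weight, zero. The same weight distinguishes one-bit language models from their ternary successors (Ma et al., 2024).

The Strong Lottery Ticket Hypothesis explains why pruning can succeed. Malach et al. (2020) proved it with polynomial overparameterization, and Pensia et al. (2020) reduced the overhead to a logarithmic factor. Burkholz (2022) showed that one extra layer is enough. For binary weights, Diffenderfer and Kailkhura (2021) obtained polynomial bounds and Sreenivasan et al. (2021) obtained polylogarithmic ones. The lower bounds that accompany such results come from counting (Pensia et al., 2020; Kumar and Natale, 2025). Their logarithm measures the precision of the target, and it disappears when the target is itself binary.

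Sreenivasan et al. also asked whether the accuracy lost in training signs reflects a limit on expressivity that pruning avoids. They gave a function that a pruned two-layer network represents exactly and that no binary network of the same shape does. They noted that their argument does not measure the size of the gap. This leaves the following question.

> *How much larger must a fully connected binary network be to match a pruned random one, and conversely?*

Counting cannot separate the two methods, since both have $2^N$ configurations.

**Our Contributions:** We answer the question in both directions, for every fixed depth $l\ge3$ and for simulations of depth up to $2l-2$.

**Theorem 1 (informal).** *Replacing pruning by sign assignment costs one layer and a factor $2$ in width. With less of either, accuracy can fall from 100% to chance.*

**Theorem 2 (informal).** *Replacing sign assignment by pruning costs one layer and a factor $\Theta(\log n)$ in width. The lower bounds hold even if the magnitudes of all the random weights may be trained.*

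| Depth allowed | Signs simulating pruning | Pruning simulating signs |
|---|---|---|
| $l$ | $\exp(\Omega(n/\log n))$ | $\exp(\Omega(\sqrt n))$ |
| $l+1$ to $2l-2$ | $(2-o(1))\,n$ | $\Theta(n\log n)$ |
| Earlier lower bounds | more than $n$ (depth 2, exact representation) | $\Omega(n)$ (counting) |

*Table 1: Worst-case width needed to simulate a network of depth $l$ and width $n$.*

Thus neither method dominates on a fixed architecture. Once one more layer is allowed, sign assignment is asymptotically the stronger.

The upper bounds are simple duplication arguments, and the contribution lies in the lower bounds. We construct a target in which every layer uses up two layers of any network that cannot afford to duplicate its neurons.

The proof follows the pattern of random restrictions (Håstad, 1986) and round elimination (Miltersen et al., 1998). It also uses symbolic perturbation (Edelsbrunner and Mücke, 1990) and the fact that the kinks of a ReLU network reveal its weights (Rolnick and Kording, 2020). Safran (2026) proved an exponential hierarchy between adjacent depths for real weights. Lemma 5 below is a statement of that kind for ternary classifiers, and it gives the first row of Table 1. The second row concerns networks deeper than the target and needs a new tool, Lemma 6.

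## 2 Preliminaries and Problem Setup

Let $\sigma(z)=\max\{z,0\}$. A network of depth $l$ is a function
$$g(x)=W_l\,\sigma(W_{l-1}\cdots\sigma(W_1x+b_1)\cdots+b_{l-1})+b_l\in\mathbb R .$$
It has $l-1$ hidden layers, and its width is the size of the largest. It predicts $\operatorname{sign}g(x)$, with any fixed convention at $0$.

- A network is *ternary* if its weights lie in $\{0,\pm1\}$, and *binary* if they lie in $\{\pm1\}$. In both cases it has no biases.
- A *rescaled binary* network has $W_j=\operatorname{diag}(\gamma_j)B_j$, where $B_j$ has entries $\pm1$. The gains $\gamma_j$ and the biases are real.
- A *random binary* network has independent uniform signs $B_j$ and hidden layers of equal size. A *pruning* of it has $W_j=M_j\odot B_j$ with $0/1$ masks $M_j$.
- A *reweighting* of a random binary network has $W_j=\operatorname{diag}(\gamma_j)(M_j\odot B_j)$, with arbitrary nonnegative $M_j$, real gains and real biases. Every pruning is a reweighting.

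A *task* is a family $(\mathcal D_\tau)_{0<\tau<1}$ of distributions on $\mathbb R^d\times\{\pm1\}$. A network *solves* it if it has accuracy $1$ on every $\mathcal D_\tau$. A class of networks has *advantage at most $\varepsilon$* if, for every finite subclass and all sufficiently small $\tau$, every member of the subclass has accuracy at most $\frac12+\varepsilon$ on $\mathcal D_\tau$.

Binary networks of bounded size form a finite class, and so do the prunings of a given network. Both classes stay finite if we add real parameters stored with any prescribed number of bits. In all these cases, one distribution defeats the whole class.

The *pattern* of a set of neurons is the subset whose preactivations are positive. We use the standard fact that $w$ affine forms on $\mathbb R^R$ have at most $\binom{w}{\le R}=\sum_{j\le R}\binom wj$ patterns. This is at most $(ew/R)^R$ for $1\le R\le w$. Asymptotic notation refers to $n\to\infty$ with $l$ fixed.

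## 3 Pruning versus Sign Assignment

### 3.1 Main Results

**Theorem 1.** *Fix $l\ge3$ and $\eta\in(0,1)$.*

*(a) Every ternary network of depth $l$ and width $n$ with at most $n/4$ inputs equals, up to a positive factor, a binary network of depth $l+1$ and width at most $2n$.*

*Moreover, for some $c>0$ and all large $n$, there are two tasks in dimension at most $n/4$ with the following properties. Each is solved, with probability $1-o(1)$, by pruning a random binary network of depth $l$ and width $n$.*

*(b) On the first, rescaled binary networks of depth at most $2l-2$ and width at most $(2-\eta)n$ have advantage at most $e^{-cn}$. A binary network of depth $2l-1$ and width at most $n$ solves it.*

*(c) On the second, rescaled binary networks of depth at most $l$ and width at most $e^{cn/\log n}$ have advantage at most $e^{-cn/\log n}$.*

**Theorem 2.** *Fix $l\ge3$.*

*(a) With probability $1-o(1)$, a random binary network of depth $l+1$ and width $O(n\log n)$ with $d\le n$ inputs can be pruned to compute every ternary network of depth $l$ and width $n$ on those inputs.*

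*Moreover, for some $c>0$ and all large $n$, there are two tasks in dimension at most $n/4$, each solved by a binary network of depth $l$ and width at most $n$. For a random binary network $B$, the following hold with probability $1-o(1)$.*

*(b) If $B$ has depth at most $2l-2$ and width at most $cn\log n$, its reweightings have advantage at most $e^{-c\sqrt n}$ on the first task.*

*(c) If $B$ has depth at most $l$ and width at most $e^{c\sqrt n}$, its reweightings have advantage at most $e^{-c\sqrt n}$ on the second task.*

**Remark 1.** The first and last layers of a binary network are often kept at full precision. In all the lower bounds, the last layer may have arbitrary real weights. In both parts (b), the first layer may as well, if $2l-2$ is replaced by $2l-3$. The proof is the same, with Lemma 3 omitted.

**Remark 2.** A single network is a finite class, so the lower bounds also rule out exact representation with unrestricted real parameters. For small $\tau$, the hard distributions lie in the unit ball. Their margins are exponentially small.

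### 3.2 Proof of Theorem 1

Section 3.2.1 gives the simulations, and Section 3.2.2 defines a target built from $l-1$ stages. Section 3.2.3 shows that each stage uses up one layer of any network that is not exponentially wide. Section 3.2.4 shows when it uses up two. Section 3.2.5 chooses the parameters.

#### 3.2.1 Duplication is sufficient

If a value is available twice, a weight $\theta\in\{0,\pm1\}$ on it can be replaced by two signs with sum $2\theta$. So if each input is supplied twice, duplicating every neuron turns a ternary network into a binary network of the same depth, up to a positive factor. The next lemma removes the need for repeated inputs.

**Lemma 1.** *Given ternary vectors $v_1,\dots,v_m$, there is a binary layer of $8m$ neurons with the following property. For every $\theta\in\{0,\pm1\}^m$, some $\pm1$ combination of its outputs equals $4\sum_j\theta_j\langle v_j,x\rangle$.*

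*Proof.* Write $2v_j=p+p'$ with $\pm1$ vectors $p,p'$. A signed sum of the four neurons $\sigma(\pm\langle p,x\rangle)$ and $\sigma(\pm\langle p',x\rangle)$ equals $2\langle v_j,x\rangle$. Take two copies of each. ∎

Applying Lemma 1 to the coordinate vectors and duplicating all later neurons proves Theorem 1(a). Random signs need more copies, in the manner of Burkholz (2022).

**Lemma 2.** *Let $d\le n_0\le n$ and $T=\lceil10\log_2n\rceil$. With probability $1-o(1)$, a random binary network of depth $l+1$ and width at least $n_0T$ can be pruned to compute every ternary network of depth $l$ and width $n_0$ on $d$ inputs. If each input is supplied $T$ times, depth $l$ suffices.*

*Proof.* Form $n_0$ blocks of $T$ neurons in each hidden layer. In the first layer, block $j$ keeps only the edges from $x_j$, so each of its neurons computes $\sigma(x_j)$ or $\sigma(-x_j)$.

Require every later neuron to receive both signs from each block of the preceding layer. For first-layer blocks, require this of both kinds of neuron. There are at most $ln^2T$ pairs of a neuron and a block, and each fails with probability at most $4(3/4)^T$.

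If none fails, then layer by layer all neurons of block $i$ can be pruned to compute target neuron $i$. Repeated inputs can serve as blocks in place of the first layer. ∎

#### 3.2.2 A task with many scales

**The target.** Put $L=l-1$. The parameters are positive integers $r_k,q_k$ for $k\in[L]$, an integer $Q\ge\max_k q_k$, and ternary matrices $U_k$ of size $d_{k+1}\times r_k$, where
$$d_{L+1}=1,\qquad d_k=r_k+d_{k+1}.$$
We always take $q_L=1$ and $U_L=(1,\dots,1)$.

The input $x$ consists of a vector $s_1\in\mathbb R^{d_1}$ and $Q$ copies of each of the positive numbers $t_1,\dots,t_L$. Stage $k$ splits $s_k=(z_k,c_k)\in\mathbb R^{r_k}\times\mathbb R^{d_{k+1}}$ and computes
$$s_{k+1}=c_k-U_k\,\phi_k(z_k,t_k),\qquad \phi_k(z,t)=\sum_{a=1}^{q_k}\sigma(z-at),\tag{1}$$
with $\phi_k$ applied coordinatewise. This is an additive coupling map in the sense of Dinh et al. (2014). The output is $f(x)=s_{L+1}$.

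The function $f$ is computed by a ternary network of depth $l$. Hidden layer $k$ holds the neurons $\sigma(z_{k,i}-at_k)$ and $\sigma(\pm c_{k,j})$, together with the copies of $t_{k+1},\dots,t_L$. Its size is at most
$$r_kq_k+2d_{k+1}+LQ.\tag{2}$$

**The distribution.** Let $t_1=\tau$ and $t_{k+1}=t_k\tau^{r_k+1}$. Independently and uniformly, draw a label $y\in\{\pm1\}$ and, for each stage, a pair $\omega_k=(a,\xi)\in[q_k]^{r_k}\times\{\pm1\}^{r_k}$. Set
$$z_{k,i}=t_k(a_i+\xi_i\tau^i),\qquad s_{L+1}=t_{L+1}y,$$
and solve (1) for $c_L,\dots,c_1$. Then $\operatorname{sign}f(x)=y$. Each coordinate $z_{k,i}$ lies on a random side of a random kink, at its own scale. Explicitly,
$$s_1=\sum_{k=1}^L\big(0,\ z_k,\ U_k\phi_k(z_k,t_k)\big)+(0,\ t_{L+1}y),$$
$$\phi_k(z_{k,i},t_k)=t_k\big(\phi_k(a_i,1)+m_i\xi_i\tau^i\big),$$
where $m_i=a_i$ if $\xi_i=1$, and $m_i=a_i-1$ if $\xi_i=-1$.

The input of a task will be $\zeta+\iota(x)$. Here $\iota$ is linear, and $\zeta$ is an independent real noise vector of norm at most $1/2$.

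**Formal evaluation.** All inputs are polynomials in $\tau$. Give a polynomial the sign of its lowest-order nonzero coefficient, and evaluate networks with this order. For each outcome, this agrees with ordinary evaluation at all small $\tau>0$. By dominated convergence, the resulting *formal accuracy* is the limit of the accuracy as $\tau\to0$. It therefore suffices to bound the formal accuracy of each network separately.

**Lemma 3.** *Suppose that $\langle v,\zeta\rangle$ has no atoms for every nonzero row $v$ of $W_1$. Then, for almost every $\zeta$, the network agrees formally with a network in $x$ that has one hidden layer fewer and whose $j$-th matrix is $W_{j+1}$ for $j\ge2$.*

*Proof.* The vector $x$ is divisible by $\tau$. Almost surely, each first-layer neuron with a nonzero row has a nonzero constant term. The pattern of the first layer then does not depend on $x$, so that layer is affine and merges with the next. ∎

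**Notation for one stage.** Fix $k$ and $\omega_1,\dots,\omega_{k-1}$. Write $r=r_k$, $q=q_k$, $D=d_{k+1}$ and $U=U_k$, and let $u_1,\dots,u_r$ be the columns of $U$.

For a polynomial $P$, let $P[i]$ be its coefficient of $t_k\tau^i$. Call $P$ *undecided at time $i$*, for $0\le i\le r$, if it is divisible by $t_k\tau^{i+1}$.

The coefficients of $\sigma(P)$ up to any order depend only on those of $P$ up to that order. So whether a preactivation is undecided at time $i$, and its sign if it is decided, depend only on $a$ and $\xi_1,\dots,\xi_i$. Once $\omega_k$ is fixed, the remaining randomness enters $x$ only through $s_{k+1}$, which is added to the last $D$ coordinates of $s_1$.

Let $\ell$ be a real affine form in $x$. Let $\alpha\in\mathbb R^r$ be its coefficients on the coordinates occupied by $z_k$, and $\lambda\in\mathbb R^D$ its coefficients on the last $D$ coordinates of $s_1$. Then, for a constant $\kappa$ and $1\le i\le r$,
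$$\ell[0]=\langle\alpha,a\rangle+\langle\lambda,U\phi_k(a,1)\rangle+\kappa,\qquad \ell[i]=\xi_i\big(\alpha_i+m_i\langle\lambda,u_i\rangle\big).\tag{3}$$
If $\langle\lambda,u_i\rangle\ne0$, then, given $a$, at most one value of $\xi_i$ gives $\ell[i]=0$. Writing $\|\cdot\|_0$ for the number of nonzero entries, we obtain
$$\Pr[\ell\text{ is undecided at time }r]\le2^{-\|\lambda^\top U\|_0}.\tag{4}$$

#### 3.2.3 Each stage costs one layer

**Lemma 4.** *Suppose that, given $\omega_1,\dots,\omega_{L-1}$, the hidden neurons of a network have at most $K$ patterns. Then its conditional formal accuracy is at most $\frac12+K2^{-r_L}$.*

*Proof.* The output always equals one of $K$ real affine forms. By (4), except with probability $K2^{-r_L}$, every one of these forms with $\lambda\ne0$ is decided at the end of stage $L$.

On that event, if the output is decided, its sign does not depend on $y$. If it is undecided, then for either label it equals an undecided form with $\lambda=0$, and such a form is zero. In both cases the prediction is independent of $y$. ∎

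**Lemma 5.** *Suppose that $\|\lambda^\top U_k\|_0\ge r_L$ for all $k<L$ and all $\lambda\ne0$. Then every real network in $x$ with at most $L-1$ hidden layers and width at most $w$ has formal accuracy at most $\frac12+Lw2^{-r_L}$.*

*Proof.* Suppose that $\omega_1,\dots,\omega_{k-1}$ determine the pattern of the first $k-1$ layers. The preactivations of layer $k$ are then real affine forms. Those with $\lambda=0$ do not depend on $s_{k+1}$. By (4), all the others are decided at the end of stage $k$, except with probability $w2^{-r_L}$. In that case $\omega_1,\dots,\omega_k$ determine the pattern of layer $k$. Induct, and apply Lemma 4 with $K=1$. ∎

Suitable matrices come from the Gilbert–Varshamov argument.

**Fact 1.** *If $r\ge6D$, some $U\in\{0,1\}^{D\times r}$ satisfies $\|\lambda^\top U\|_0\ge r/4$ for all real $\lambda\ne0$.*

*Proof.* By Hoeffding's inequality, a random matrix violates this over $\mathbb F_2$ with probability at most $2^De^{-r/8}<1$. In a matrix that does not, any set of more than $3r/4$ columns has rank $D$ modulo $2$, and hence over $\mathbb R$. ∎

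#### 3.2.4 Without duplicates, each stage costs two layers

The next lemma is the main step. It says that a neuron in the second of two layers stays undecided only if the first layer supplies many kinks of the target with exactly the right weights. For many of these kinks, only a few neurons are available to do so.

**Lemma 6.** *Fix a stage as above. Consider two layers of at most $w$ neurons each, where $w\ge r\ge D$. Their preactivations are real affine forms $\ell_\nu(x)$ and*
$$h_\mu=\sum_\nu W_{\mu\nu}\,\sigma(\ell_\nu)+\text{a real constant}.$$
*Let $b\ge1$ be an integer and let $0<\delta\le\frac12$. With probability at least $1-2(ew/D)^{3D}e^{-\delta^2r}$ over $\omega_k$, there exist*

- *a set $S\subseteq[r]$ with $|S|\ge(1-2\delta)r-D-\dfrac{w}{(b+1)q}$,*
- *disjoint sets $N_i$, for $i\in S$, of at most $b$ first-layer neurons each, and numbers $\pi_\nu>0$,*
- *a subspace $V\subseteq\mathbb R^D$, a set $G$ of nonzero rows of $W$, and linearly independent vectors $\Lambda_\mu\in\mathbb R^D$ for $\mu\in G$,*

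*such that, for all $i\in S$ and $\mu\in G$,*
$$u_i\perp V,\qquad \langle\Lambda_\mu,u_i\rangle=-\sum_{\nu\in N_i}W_{\mu\nu}\pi_\nu.\tag{5}$$
*Moreover, given $\omega_k$, the two layers have at most $\binom{w}{\le \dim V+|G|}^2$ patterns.*

*Proof.* Let $\alpha_\nu,\lambda_\nu$ be the coefficient vectors of $\ell_\nu$. A *certificate* is a triple $(F,G,J)$ of sets of size at most $D$. The set $F$ consists of first-layer neurons with linearly independent $\lambda_\nu$, the set $G$ consists of second-layer neurons, and $J\subseteq[r]$. There are at most $(ew/D)^{3D}$ certificates. We exclude two events for each.

*Step 1: neurons do not stay undecided by luck.* Call $i\in[r]\setminus J$ *risky* if some neuron of $F\cup G$ is undecided at time $i-1$ and would be decided at time $i$ for at least one value of $\xi_i$. This depends only on $a$ and $\xi_1,\dots,\xi_{i-1}$.

The first excluded event is that at least $\delta r$ indices are risky, and yet no neuron of $F\cup G$ becomes decided at a time in $[r]\setminus J$. Each risky index is passed with conditional probability at most $1/2$. So this event has probability at most $2^{-\delta r}\le e^{-\delta^2r}$.

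*Step 2: many kinks have few neurons.* For each $\nu$ with $\lambda_\nu\in\operatorname{span}\{\lambda_j:j\in F\}$, subtract from $\ell_\nu$ the combination of the forms $\ell_j$, $j\in F$, that cancels $\lambda_\nu$. By (3), the result $\tilde\ell_\nu$ satisfies
$$\tilde\ell_\nu[0]=\langle\tilde\alpha_\nu,a\rangle+\tilde\kappa_\nu,\qquad \tilde\ell_\nu[i]=\xi_i\tilde\alpha_{\nu i},$$
where $\tilde\alpha_\nu$ and $\tilde\kappa_\nu$ are not random.

Let $C_i$ be the set of those $\nu$ for which the first nonzero entry of $\tilde\alpha_\nu$ is in position $i$. These sets are disjoint. Let
$$X_i=|\{\nu\in C_i:\tilde\ell_\nu[0]=0\}|,$$
which is a function of $a_i,\dots,a_r$. Given $a_{i+1},\dots,a_r$, each member of $C_i$ is counted for at most one value of $a_i$. Therefore
$$\Pr[X_i>b\mid a_{i+1},\dots,a_r]\le\frac{|C_i|}{(b+1)q}.$$

The second excluded event is that $X_i>b$ for more than $\frac{w}{(b+1)q}+\delta r$ indices. Exposing $a_r,\dots,a_1$ in turn, the Azuma–Hoeffding inequality bounds its probability by $e^{-2\delta^2r}$.

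*Step 3: choosing the certificate.* Fix an outcome outside all the excluded events. Let $A_i$ be the set of first-layer neurons undecided at time $i$, and put $V_i=\operatorname{span}\{\lambda_\nu:\nu\in A_i\}$.

Choose a basis of $V_r$ from $A_r$, extend it to a basis of $V_{r-1}$ using $A_{r-1}$, and continue down to $V_0$. The chosen neurons form a set $F$ such that $F\cap A_i$ gives a basis of $V_i$ for every $i$. Let $J$ be the set of times in $[r]$ at which members of $F$ become decided.

For each second-layer neuron, put
$$\Lambda_\mu=\sum_{\nu\notin A_r,\ \ell_\nu>0}W_{\mu\nu}\lambda_\nu .$$
Among the second-layer neurons undecided at time $r$, choose a set $G$ whose vectors $\Lambda_\mu$ form a basis for the span of all their vectors $\Lambda_\mu$. Since these basis vectors are nonzero, so are the corresponding rows of $W$.

Put $V=V_r$ and $N_i=A_{i-1}\setminus A_i$. Let $S$ consist of the indices outside $J$ that are not risky and have $X_i\le b$. Steps 1 and 2, applied to $(F,G,J)$, give the stated bound on $|S|$.

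*Step 4: the relations.* Let $i\in S$. For $j\in F\cap A_{i-1}$, we have $\ell_j[i]=0$ for both values of $\xi_i$. By (3), this forces $\langle\lambda_j,u_i\rangle=0$. Hence
$$u_i\perp V_{i-1}\supseteq V.$$
It follows that $\ell_\nu[i]=\xi_i\alpha_{\nu i}$ for all $\nu\in A_{i-1}$ and both values of $\xi_i$. So $N_i=\{\nu\in A_{i-1}:\alpha_{\nu i}\ne0\}$. Put $\pi_\nu=|\alpha_{\nu i}|$ for $\nu\in N_i$.

If $\nu\in N_i$, the forms subtracted from $\ell_\nu$ in Step 2 belong to $F\cap A_{i-1}=F\cap A_i$. So $\tilde\ell_\nu[j]=\ell_\nu[j]$ for $0\le j\le i$. This shows that $\nu\in C_i$ and $\tilde\ell_\nu[0]=0$. Therefore $|N_i|\le X_i\le b$.

Now let $\mu\in G$. Since $i$ is not risky, for both values of $\xi_i$ we have
$$0=h_\mu[i]=\sum_{\nu\notin A_{i-1},\ \ell_\nu>0}W_{\mu\nu}\,\xi_i\big(\alpha_{\nu i}+m_i\langle\lambda_\nu,u_i\rangle\big)+\sum_{\nu\in N_i}W_{\mu\nu}\,\sigma(\xi_i\alpha_{\nu i}).$$
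The ranges of summation do not depend on $\xi_i$. Adding the two equations gives
$$0=\sum_{\nu\notin A_{i-1},\ \ell_\nu>0}W_{\mu\nu}\langle\lambda_\nu,u_i\rangle+\sum_{\nu\in N_i}W_{\mu\nu}\pi_\nu .$$
The first sum equals $\langle\Lambda_\mu,u_i\rangle$, because the remaining terms of $\Lambda_\mu$ lie in $V_{i-1}$. This proves (5).

*Step 5: counting patterns.* Neurons decided at time $r$ have fixed signs. Up to terms that do not involve the remaining randomness, the other preactivations are
$$\ell_\nu=\langle\lambda_\nu,s_{k+1}\rangle,\qquad h_\mu=\langle\Lambda_\mu,s_{k+1}\rangle+\sum_{\nu\in A_r}W_{\mu\nu}\sigma(\ell_\nu).$$
They depend on $s_{k+1}$ through at most $R=\dim V+|G|$ linear forms.

There are finitely many outcomes, so we may substitute a small real $\tau$ without changing any sign. The first layer then has at most $\binom w{\le R}$ patterns. For each of them the second layer is affine in the same $R$ variables, and has at most $\binom w{\le R}$ patterns. ∎

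**Corollary 1.** *Consider a network in $x$ with at most $2L-2$ hidden layers and width at most $w$, where $w\ge r_k\ge d_{k+1}$ for all $k<L$. Fix $b$, $\delta$ and $1\le R\le w$. Suppose that, for each $k<L$, all data as in Lemma 6 that satisfy (5) for $U_k$ and $W_{2k}$ have $\dim V+|G|\le R$. Then the formal accuracy is at most*
$$\frac12+\Big(\frac{ew}{R}\Big)^{2RL}\Big(2^{-r_L}+\sum_{k<L}2\Big(\frac{ew}{d_{k+1}}\Big)^{3d_{k+1}}e^{-\delta^2r_k}\Big).\tag{6}$$

*Proof.* Treat missing hidden layers as empty. Suppose that, given $\omega_1,\dots,\omega_{k-1}$, the first $2k-2$ layers have at most $(ew/R)^{2R(k-1)}$ patterns. Each pattern makes the preactivations of layer $2k-1$ real affine forms.

Apply Lemma 6 to layers $2k-1$ and $2k$ for each pattern, and take a union bound. Outside the failure events, the first $2k$ layers have at most $(ew/R)^{2Rk}$ patterns given $\omega_1,\dots,\omega_k$. After $L-1$ stages, apply Lemma 4. ∎

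#### 3.2.5 Assembling the proof

When $b=1$ and $W$ is binary, (5) forces $|\langle\Lambda_\mu,u_i\rangle|$ to be the same for all $\mu$. We need matrices for which this is very restrictive. They must also be sparse, so that the target fits into a random network with almost no spare width. The next two lemmas are proved in the appendix.

**Lemma 7.** *For every $\delta\in(0,1)$ there is $C\ge1/\delta$ with the following property. Fix $\beta\in(0,1]$ and put $\rho=\lceil C\beta^{-2}\rceil$. For all large $D$, there is a ternary $D\times\rho D$ matrix $U$ with $O(1)$ nonzeros per column and $o(\log D)$ per row such that the following holds. If $|S|\ge\delta\rho D$, and $\mathcal A\subseteq\mathbb R^D$ is a set on which $|\langle\cdot,u_i\rangle|$ is constant for each $i\in S$, then $\dim\operatorname{span}\mathcal A\le\beta D$.*

**Lemma 8.** *Fix $\delta>0$, and let $Q=\lceil\sqrt n\rceil$ and $q_k=O(1)$. Suppose that each $U_k$ with $k<L$ has $O(1)$ nonzeros per column and $o(\log n)$ per row. Suppose also that the hidden layers of $f$ have at most $(1-\delta)n$ neurons, and that the last has at most $n/10$. Then, with probability $1-o(1)$, a random binary network of depth $l$ and width $n$ can be pruned to compute $f$.*

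Both tasks of Theorem 1 have input $(\zeta_0,x)$, possibly with $x$ repeated, where $\zeta_0$ is uniform on $[0,\frac12]$. A pruned network can ignore $\zeta_0$. Every nonzero row of a rescaled binary matrix has a nonzero weight on it, so Lemma 3 applies to rescaled binary networks.

**Proof of part (b).** Let $\delta=\eta/20$, $b=1$ and $w=\lfloor(2-\eta)n\rfloor$. Take $C$ from Lemma 7, and let $\theta\in(0,\frac12)$ be a small constant. Put $\chi_L=1$ and, for $k=L-1,\dots,1$,
$$\beta_k=\theta/\chi_{k+1},\qquad\rho_k=\lceil C\beta_k^{-2}\rceil,\qquad\chi_k=(\rho_k+1)\chi_{k+1}.$$
Set $d_L=\lfloor\delta n/\chi_1\rfloor$ and $Q=\lceil\sqrt n\rceil$. For $k<L$, set
$$r_k=\rho_kd_{k+1},\qquad q_k=\lfloor(1-4\delta)n/r_k\rfloor,$$
and take $U_k$ from Lemma 7 with $\beta=\beta_k$. Then $d_k=\chi_kd_L\le\delta n$ and $q_k=O(1)$. By (2), Lemma 8 applies, so pruning solves the task.

For the lower bound, Lemma 3 leaves at most $2L-2$ hidden layers. Since $r_kq_k\ge(1-5\delta)n$,
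$$\frac{w}{2q_k}\le\frac{1-10\delta}{1-5\delta}\,r_k\le(1-5\delta)r_k .$$
Also $d_{k+1}\le\delta r_k$. So the set in Lemma 6 has $|S|\ge2\delta r_k$.

Let $\gamma_\mu\ne0$ be the gain of a row $\mu\in G$. By (5), the number $|\langle\Lambda_\mu/\gamma_\mu,u_i\rangle|$ is $0$ if $N_i$ is empty, and is $\pi_\nu$ if $N_i=\{\nu\}$. In neither case does it depend on $\mu$. Lemma 7 gives $|G|\le\beta_kd_{k+1}=\theta d_L$. Applied to $\mathcal A=V$, it also gives $\dim V\le\theta d_L$. Hence (6) holds with $R=2\theta d_L$.

We have $\log\chi_1=O(\log(1/\theta))$, where the implied constants now depend only on $l$ and $\eta$. Therefore
$$2RL\log\frac{ew}R=O\Big(\theta\log\frac1\theta\Big)d_L,\qquad 3d_{k+1}\log\frac{ew}{d_{k+1}}=O\Big(\theta^2\log\frac1\theta\Big)r_k .$$
Every $r_k$ is at least $d_L-1$. For a small enough fixed $\theta$, the bound (6) is therefore $\frac12+e^{-\Omega(d_L)}=\frac12+e^{-\Omega(n)}$.

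To solve the task at depth $2l-1$, insert a layer from Lemma 1 before each hidden layer $k$ of $f$. It supplies $s_k$ and the copies of $t_k,\dots,t_L$, which are ternary forms in the preceding layer. It has at most $8(d_1+LQ)\le n$ neurons. The output weights of $f$ are already $\pm1$, so the resulting network is binary. ∎

**Proof of part (c).** Let $T=\lceil10\log_2n\rceil$. Take $q_k=Q=1$, and for $k<L$ take $r_k=6d_{k+1}$ and $U_k$ from Fact 1. Choose $d_L$ as large as possible subject to
$$2d_1+L\le n/(8T).\tag{7}$$
Then $r_L=\Omega(n/T)$. Supply $x$ in $T$ copies. By (2) and Lemma 2, pruning solves the task at depth $l$.

For a rescaled binary network of depth at most $l$, Lemma 3 leaves at most $L-1$ hidden layers. Since $r_k/4\ge r_L$ for $k<L$, Lemma 5 gives the claim. ∎

### 3.3 Random signs cost a logarithm

We now prove Theorem 2. Part (a) is Lemma 2.

For the lower bounds, supply each coordinate $x_j$ twice, and replace each copy by a block of $T$ coordinates equal to $x_j/T$. Add noise $\zeta$ that is uniform in the ball of radius $\frac12$ in the subspace where every block sums to zero. The block sums recover both copies of $x$. So, by Section 3.2.1, a binary network of depth $l$ and twice the width of $f$ solves this task.

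Let $B$ have width $w$ and at most $n$ inputs. Except with probability $wn2^{1-T}$, no row of $B_1$ is constant on any block. In that case every nonzero first-layer row of a reweighting is nonconstant on some block, and Lemma 3 applies.

**Proof of part (c).** Use the target of Theorem 1(c), with $T=\lfloor\sqrt n\rfloor$ in (7). Then $r_L=\Omega(\sqrt n)$. Lemmas 3 and 5 give the claim for small $c$. ∎

**Proof of part (b).** Take
$$T=\lceil\log_2^2n\rceil,\quad Q=\lceil\sqrt n\rceil,\quad\rho=\lfloor n^{1/(4L)}\rfloor,\quad d_L=\lfloor n^{3/4}\rfloor.$$
For $k<L$, let $r_k=\rho d_{k+1}$ and $q_k=\lfloor n/(4r_k)\rfloor$, and take $U_k$ from Fact 1. Then $d_1=O(n^{1-1/(4L)})$. So the task has dimension $o(n)$, the width of $f$ is at most $n/2$, and $r_kq_k\ge n/5$ for $k<L$.

It suffices to treat the width $w=\lfloor n\log_2n/(800L)\rfloor$. Put $b=\lceil100w/n\rceil$, $\delta=1/40$ and $R=\lceil\sqrt n\rceil$. Then $2^b\le2n^{1/(8L)}$, and the set in Lemma 6 has $|S|\ge7r_k/8$. By Fact 1, each nonzero vector has nonzero inner product with at least $r_k/8$ of the columns indexed by $S$. In particular, $V=0$.

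We claim that, with probability $1-o(1)$ over $B$, relation (5) forces $|G|<R$ for all reweightings at once. Fix $k$, and write $B_{\mu\nu}$ for the signs of the relevant layer. For $\mu\in G$, put
$$e_{\mu i}=\operatorname{sign}\langle-\Lambda_\mu/\gamma_\mu,u_i\rangle\in\{0,\pm1\}.$$
If $i\in S$ and $e_{\mu i}\ne0$, then (5) requires some $\nu\in N_i$ with $B_{\mu\nu}=e_{\mu i}$.

Fix $R$ rows, the set $S$, the sets $N_i$ and the sign vectors $e_\mu$. The requirements concern disjoint sets of at most $b$ signs. So they all hold with probability at most $(1-2^{-b})^{Rr_k/8}$.

The rows, $S$ and the $N_i$ can be chosen in at most $2^w2^{r_k}(r_k+1)^w=e^{O(n\log^2n)}$ ways. Each $e_\mu$ is determined by a pattern of the $2r_k$ forms $\pm u_i$, so it has at most $(2r_k+1)^{d_{k+1}}$ values. The union bound is at most
$$\exp\Big(O(n\log^2n)+Rd_{k+1}\big(\log(2r_k+1)-\rho2^{-b}/8\big)\Big).$$
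This is $o(1)$, because $\rho2^{-b}=\Omega(n^{1/(8L)})$ and $Rd_{k+1}=\Omega(n^{5/4})$. The claim follows.

Lemma 3 and Corollary 1 now apply to every reweighting. In (6), we have $2RL\log(ew/R)=O(\sqrt n\log n)$ and $3d_{k+1}\log(ew/d_{k+1})=o(r_k)$. So the formal accuracy is at most $\frac12+e^{-\Omega(n^{3/4})}$. ∎

## 4 Conclusion

For simulations of depth up to $2l-2$, the weight zero is worth exactly one layer and a factor of two in width. The freedom to choose signs is worth one layer and a logarithmic factor. Consequently, if trained binary networks lag behind pruned ones even after they are given one more layer and twice the width, expressivity is not the cause.

Our lower bounds are worst-case statements for fixed $l$ and large $n$, and they use exponentially small margins. Extending superpolynomial lower bounds to well-conditioned targets at larger depths meets complexity-theoretic barriers (Vardi et al., 2021). We leave open whether the factors $2$ and $\log n$ persist at inverse-polynomial margins. We also leave open the constant in Theorem 2(b), and the worst-case costs beyond depth $2l-2$.

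## A Appendix

### A.1 Proof of Lemma 7

Choose $p$ with $(2/3)^p\le\delta/8$, and put $m=\lceil\max\{2p,32/\delta\}/\beta\rceil$.

*Local columns.* For linearly independent $\lambda_0,\dots,\lambda_p\in\mathbb R^m$, let $Z$ be the set of $u\in\{0,\pm1\}^m$ at which all the numbers $|\langle\lambda_j,u\rangle|$ agree. The set $Z$ is covered by $2^p$ subspaces of codimension $p$. Each contains at most $3^{m-p}$ ternary vectors, because $m-p$ suitable coordinates determine the rest (Odlyzko, 1988). So $Z$ has density at most $(2/3)^p\le\delta/8$.

The ternary points of a linear hyperplane are determined by $m$ of them that span the others. They therefore form one of at most $3^{m^2}$ sets. Since $Z$ is determined by $2p$ hyperplanes, there are at most $3^{2pm^2}$ sets $Z$. By Hoeffding's inequality and a union bound, some list $P$ of $N=O_\delta(\beta^{-2})$ ternary vectors has at most a fraction $\delta/4$ of its entries in every $Z$.

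*Supports.* Choose $C$ so that $\rho\ge64N/\delta^2$. Draw $E=\lfloor\rho D/N\rfloor\ge32D/\delta^2$ independent uniform $m$-subsets of $[D]$.

Fix $I\subseteq[D]$ with $|I|\ge\beta D$. The size of the intersection of one subset with $I$ has mean at least $\beta m$, and its variance is at most its mean. By Chebyshev's inequality, the probability that this size is at most $p$ is at most $4/(\beta m)\le\delta/8$.

By Hoeffding's inequality, except with probability $2^De^{-D}$, every such $I$ has the following property: at most a fraction $\delta/4$ of the subsets meet it in $p$ or fewer points. The number of subsets containing a given point is binomial with bounded mean. So, with probability $1-o(1)$, all these numbers are $O(\log D/\log\log D)$. Fix subsets with both properties.

*The matrix.* For each subset, place each vector of $P$ on its coordinates to form a column. Add fewer than $N$ zero columns to reach $\rho D$ columns. The sparsity bounds hold.

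Suppose that $\operatorname{span}\mathcal A$ has dimension greater than $\beta D$. Then it projects onto $\mathbb R^I$ for some $I$ with $|I|>\beta D$. On a subset that meets $I$ in more than $p$ points, some $p+1$ members of $\mathcal A$ have linearly independent restrictions. So at most a fraction $\delta/4$ of the columns of that subset belong to $S$. In total,
$$|S|\le\delta\rho D/2+N<\delta\rho D$$
for large $D$, a contradiction. ∎

### A.2 Proof of Lemma 8

We embed the neurons of $f$ layer by layer into neurons of the random network, which we call hosts. All unused edges are pruned.

With probability $1-o(1)$, each host receives at least $\max_kq_k$ edges of each sign from the $Q$ copies of each $t_j$ in the preceding layer. Every host can then form any term $-at_j$ that it needs, or pass $t_j$ on. The *parents* of a hidden neuron of $f$ are its remaining inputs.

Each hidden neuron has $o(\log n)$ parents, and each parent has $O(1)$ children. A layer can therefore be split into $O(\log n)$ classes such that neurons in the same class have disjoint sets of parents. Give each class its own pool of hosts, with $\Omega(n/\log n)$ more hosts than it has members.

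Process a class one neuron at a time. The edges from that neuron's parents into the pool have not yet been examined. So each unused host has the required signs with probability $2^{-o(\log n)}=n^{-o(1)}$, independently of the others. The probability that none does is at most $\exp(-n^{1-o(1)})$.

In the last hidden layer, each host must also have the correct sign on its output edge. Split the hosts by that sign. With probability $1-o(1)$, both parts have at least $n/3$ hosts, while only $n/10$ neurons need to be placed. Apply the same procedure in each part. A union bound over the $O(n)$ neurons completes the proof. ∎
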